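\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Trade-off Between Acceleration and Descent\\ in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated methods decrease a Lyapunov function, but they need not decrease the objective. We determine how often they must fail to do so. We consider unconstrained convex problems with a Lipschitz derivative of order $p-1$, and deterministic methods which, in each iteration, take a regularized Taylor step from a point of their choice. An iteration is a \emph{setback} if its step ends above the best value reached by the earlier steps. We show that the best dimension-free worst-case error after $K$ iterations with at most $V\le K$ setbacks is of order $1/(K^{p-1}(V+1)^{p/2})$, for every integer $p\ge2$. In this model, descent methods therefore cannot accelerate, the rate $1/K^p$ of the estimate-sequence methods costs $\Theta(K^{2/p})$ setbacks, and the optimal rate requires a constant fraction of the iterations to be setbacks in the worst case. For $p=2$ the bound $1/(K(V+1))$ is also sharp for arbitrary deterministic first-order algorithms, with setbacks counted at the query points.
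\end{abstract}

\section{Introduction}
Descent is the oldest design principle in optimization. Gradient descent and its higher-order analogues minimize an upper model of the objective, so that no step makes matters worse. If the objective is convex and its derivative of order $p-1$ is Lipschitz, such methods converge at the rate $O(1/k^{p-1})$ when the iterates stay bounded~\cite{NP06,WRJ}.

Acceleration gives this principle up. Nesterov introduces estimate sequences as a replacement for the requirement that function values decrease~\cite[Section~2.2]{Nes04}. The technique yields the rate $O(1/k^p)$~\cite{Nes04,Nes08,Baes}. Wilson, Recht and Jordan~\cite{WRJ} showed that it amounts to a Lyapunov argument, in which the decreasing quantity is a weighted objective gap plus the distance from an auxiliary point to the solution. The first term may rise as long as the second one pays for it. Methods descended from that of Monteiro and Svaiter~\cite{MS13} use a Lyapunov function of the same form and reach $O(1/k^{(3p-2)/2})$~\cite{KG22,CHJJS}, which matches the lower bound of Arjevani, Shamir and Shiff~\cite{ASS19}.

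Several devices restore monotonicity in part. One can keep the better of the old and new iterates~\cite{BT09}, restart when the objective rises~\cite{OC15}, or damp a step that was too optimistic~\cite{CHJJS}. These devices react to a bad step after it has been computed. They leave open whether the bad steps could have been avoided, and the classical oracle lower bounds do not distinguish good steps from bad ones. The closest negative results we know are those of Tsai \emph{et al.}~\cite{TFZH} and Vernimmen and Glineur~\cite{VG26}. They bound the error of a single iterate of a first-order method whose coefficients are fixed in advance, independently of the horizon.

In this paper, we count the bad steps. We keep the form of the momentum methods of~\cite{WRJ}, in which each iteration applies a regularized Taylor step at an extrapolated point, but we let any deterministic rule choose that point. We prove that with $K$ iterations, of which at most $V$ end above the best earlier one, the optimal dimension-free error is of order $1/(K^{p-1}(V+1)^{p/2})$. The three rates above lie on this curve, at $V=0$, $V\approx K^{2/p}$ and $V=K$. The lower bound holds for adaptive methods that know $K$, $V$ and the problem constants. Its proof uses a resisting oracle that may place a convex wall in front of a long step without changing the optimal value. The matching method decreases the two terms of the Lyapunov function in separate steps, and charges every bad step to the distance term.

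\section{Setbacks of Momentum Methods}
\paragraph{Problem setting.}
Fix an integer $p\ge2$. For $M,R>0$, let $\F_p(M,R)$ be the class of convex functions $f\in C^{p-1}(\R^d)$, in any dimension $d$, which have a minimizer $x^\ast$ with $\|x^\ast\|\le R$ and satisfy
\[
\|\nabla^{p-1}f(x)-\nabla^{p-1}f(y)\|\le M\|x-y\|\qquad\text{for all }x,y\in\R^d .
\]
Vectors carry the Euclidean norm and multilinear forms the induced operator norm. We write $f^\ast=f(x^\ast)$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The Taylor polynomial $T_xf(s)=\sum_{j=0}^{p-1}\frac1{j!}\nabla^jf(x)[s]^j$ satisfies
\begin{equation}\label{eq:taylor}
|f(x+s)-T_xf(s)|\le\frac Mp\|s\|^p,\qquad
\|\nabla f(x+s)-\nabla T_xf(s)\|\le M\|s\|^{p-1}.
\end{equation}

\subsection{Methods and setbacks}
For $1\le N<\infty$, the regularized Taylor step is
\begin{equation}\label{eq:step}
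\G_N(x)=x+\arg\min_{s\in\R^d}\Big\{T_xf(s)+\frac{NM}{p}\|s\|^p\Big\},
\end{equation}
where ties are broken by a fixed rule that sees only the function in braces. We also put $\G_\infty(x)=x$. The map~\eqref{eq:step} is a gradient step when $p=2$ and a cubic Newton step when $p=3$.

\begin{definition}\label{def:method}
The oracle returns $f,\nabla f,\dots,\nabla^{p-1}f$ at a given point. A \emph{method} first calls it at $y_0=0$. In iteration $k\ge1$, the method chooses $x_k\in\R^d$ and $N_k\in[1,\infty]$ as a deterministic function of the earlier answers, and then calls the oracle at $x_k$ and at $y_k=\G_{N_k}(x_k)$. After at most $K$ iterations it outputs a point $\hat x$, again as a deterministic function of the answers. Iteration $k$ is a \emph{setback} if
\[
f(y_k)>\min_{0\le j<k}f(y_j).
\]
\end{definition}

A method may depend on $d$, $M$, $R$, $K$ and its budget of setbacks. Only oracle calls are counted, and not the cost of minimizing the models.

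Two families of examples motivate the definition. The first is the accelerated family of~\cite[Section~3.1]{WRJ} on $\R^d$,
\begin{equation}\label{eq:wrj}
x_{k+1}=\tau_kz_k+(1-\tau_k)y_k,\qquad y_{k+1}=\G_N(x_{k+1}),\qquad
\nabla h(z_{k+1})=\nabla h(z_k)-\alpha_k\nabla f(y_{k+1}),
\end{equation}
along with the variant that uses $\nabla f(x_{k+1})$ in the last update. Any distance-generating function $h$ is allowed, and the weights may be chosen adaptively. The analysis in~\cite{WRJ} rests on the Lyapunov function
\begin{equation}\label{eq:lyap}
E_k=D_h(x^\ast,z_k)+A_k\big(f(y_k)-f^\ast\big),
\end{equation}
where $D_h$ is the Bregman divergence of $h$ and $A_k$ grows like $k^p$. The second family arises from $N_k=\infty$. It consists of all deterministic algorithms that use the oracle, with setbacks counted at their query points.

\subsection{The trade-off}
We can now state the main result.

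\begin{theorem}\label{thm:main}
Let $p\ge2$, $K\ge1$ and $0\le V\le K$ be integers.
\begin{enumerate}[label=(\alph*)]
\item For every method and every $d\ge6K+9$ there is $f\in\F_p(M,R)$ on $\R^d$ on which the method either has more than $V$ setbacks or outputs a point with
\[
f(\hat x)-f^\ast\ge\frac{c\,MR^p}{K^{p-1}(V+1)^{p/2}} .
\]
\item There is a method which, on every $f\in\F_p(M,R)$, has at most $V$ setbacks and outputs a point with
\[
f(\hat x)-f^\ast\le\frac{C\,MR^p}{K^{p-1}(V+1)^{p/2}} .
\]
\end{enumerate}
\end{theorem}

When $V=K$ the budget is no restriction, and we recover the known oracle complexity~\cite{ASS19,KG22,CHJJS}. Solving for $V$ gives the price of each slower rate.

\begin{corollary}\label{cor:price}
Let $p-1\le q\le(3p-2)/2$ and $B>0$. If a method guarantees $f(\hat x)-f^\ast\le BMR^p/K^q$ on $\F_p(M,R)$, then on some function of this class it has at least
\[
(c/B)^{2/p}K^{2(q-p+1)/p}-1
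\]
setbacks. Conversely, $\lfloor K^{2(q-p+1)/p}\rfloor$ setbacks suffice for this guarantee with $B=C$.
\end{corollary}
\begin{proof}
For the first claim, apply part~(a) with $V$ equal to the largest number of setbacks that the method has on the class. The second claim is part~(b).
\end{proof}

Thus no method without setbacks improves on the exponent $p-1$. Any method with the $O(1/K^p)$ rate of~\eqref{eq:wrj} has $\Omega(K^{2/p})$ setbacks in the worst case, and any method with the optimal rate has $\Omega(K)$. For cubic Newton steps, the rates $1/K^2$, $1/K^3$ and $1/K^{7/2}$ cost zero, $\Theta(K^{2/3})$ and $\Theta(K)$ setbacks, respectively.

We prove part~(a) in Section~\ref{sec:lower} and part~(b) in Section~\ref{sec:upper}. Replacing $f(x)$ by $f(Rx)/(MR^p)$, we assume from now on that $M=R=1$.

\section{Lower-Bound Analysis}\label{sec:lower}
The hard function is the sum of a gently sloping chain and several walls. The chain forces the method to travel a certain distance along one direction before it learns the next. A wall penalizes a step that goes far beyond all earlier ones. To be safe against such a wall, a long step must be one that would lower the best value substantially if the wall were absent. The best value can fall only so far, so few long steps are safe.

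\subsection{The chain}
We use a smoothed version of the max-type function of Nemirovski and Yudin~\cite{NY83}. Local smoothing of this function is due to Guzm\'an and Nemirovski~\cite{GN15}, and repeated convolution was used for higher orders by Agarwal and Hazan~\cite{AH18}. We convolve with a product kernel, which keeps the constants independent of the dimension.

\begin{lemma}\label{lem:chain}
There is $c_1\in(0,1]$, depending only on $p$, with the following property. Let $n\ge2$, $\ell>0$, $w=\ell/(8n)$ and $0<v\le w$, and put $G=c_1v^{p-1}$. Then there is a smooth convex $\phi:\R^n\to[0,\infty)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla^j\phi\|\le v^{p-j}$ everywhere, for $1\le j\le p$;
\item $\phi(\ell,\dots,\ell)=0$, $\phi(0)\le G\ell$, and $\phi(t)\ge G\ell/4$ whenever $t_n=0$;
\item for each $i$ there is a function $\phi_i$ of the first $i$ coordinates such that $\phi=\phi_i$ in a neighborhood of every $t$ with $t_i\le w$ and $t_{i+1}=\dots=t_n=0$.
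\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:chain}.

\subsection{The walls}
A \emph{wall} is a function $(\ip{e}{\cdot}-\beta)_+^p$ with $\|e\|=1$. If $W$ is a finite sum of walls with orthonormal directions $e_l$, then $\nabla^{p-1}W$ is $p!$-Lipschitz. This follows from the inequality
\begin{equation}\label{eq:bessel}
\sum_l|\ip{e_l}{s_1}|\cdots|\ip{e_l}{s_j}|\le\|s_1\|\cdots\|s_j\|\qquad(j\ge2),
\end{equation}
a consequence of the Cauchy--Schwarz and Bessel inequalities.

A new wall which the point $x$ penetrates to depth $a$ raises the value at $x$ by $a^p$. Setbacks, however, are measured after the Taylor step, and the new wall changes that step. The next lemma shows that at least half of the increase survives, no matter how deep $x$ lies inside the older walls.

\begin{lemma}\label{lem:wall}
There is $\Lambda_0$, depending only on $p$, with the following property. Let $\Phi\in C^p(\R^d)$ satisfy $\|\nabla^j\Phi\|\le v^{p-j}$ for $1\le j\le p$. Let $W$ be a finite sum of walls with orthonormal directions, and let $e$ be a unit vector orthogonal to these directions. For $x\in\R^d$ and $a\ge v$, define
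\[
F_0=\Phi+W,\qquad F_1=F_0+\big(a+\ip{e}{\cdot-x}\big)_+^p .
\]
Let $\Lambda\ge\Lambda_0$, and for $\iota\in\{0,1\}$ let $s_\iota$ minimize $T_xF_\iota(s)+\frac\Lambda p\|s\|^p$. Then
\begin{subequations}
\begin{align}
|\ip{e}{s_0}|&\le v,\label{eq:drift}\\
F_1(x+s_1)&\ge F_0(x+s_0)+a^p/2.\label{eq:gain}
\end{align}
\end{subequations}
\end{lemma}
The proof is in Appendix~\ref{app:wall}. Both conclusions hold trivially for $\Lambda=\infty$, where $s_0=s_1=0$.

\subsection{The resisting oracle}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose
\[
n=2V+4,\qquad \ell=\frac1{\sqrt{2n}},\qquad w=\frac{\ell}{8n},\qquad v=\frac{\gamma\ell}{K},\qquad \gamma=2^{-16}.
\]
Since $n\le6K$, we have $v\le w/2$. Take $\phi$ from Lemma~\ref{lem:chain}. Given orthonormal vectors $u_1,\dots,u_n,u_1',\dots,u_n'$, put $e_l=(u_l-u_l')/\sqrt2$ and consider functions
\begin{equation}\label{eq:hard}
F(x)=\phi\big(\ip{u_1}{x},\dots,\ip{u_n}{x}\big)+\sum_{l\in I}\Big(\ip{e_l}{x}-\frac{\beta_l}{\sqrt2}\Big)_+^p,
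\end{equation}
where $I\subseteq\{1,\dots,n\}$ and $\beta_l\ge0$. Each such $F$ is convex and nonnegative, and it vanishes at the unit vector $\ell\sum_l(u_l+u_l')$. The second direction $u_l'$ is what leaves a way around wall $l$.

The objective will be $f=\eta F$ with $\eta=\min\{1/\Lambda_0,\,1/(1+p!)\}$. Then $f\in\F_p(1,1)$ and $f^\ast=0$. The step $\G_N$ for $f$ is the step of Lemma~\ref{lem:wall} for $F$ with $\Lambda=N/\eta\ge\Lambda_0$. We describe the answers of the oracle in terms of $F$.

\paragraph{The invariant.}
The oracle maintains a function $F$ of the form~\eqref{eq:hard}, an index $i$ with $I\subseteq\{1,\dots,i-1\}$, and a frontier $\beta\in[v,w]$. Initially $I=\emptyset$, $i=1$ and $\beta=v$. We call the vectors $u_l$ with $l>i$ and $u_l'$ with $l\ge i$ \emph{unused}. The invariant has two parts:
\begin{enumerate}[label=(I\arabic*)]
\item all answers given so far are those of the current $F$;
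\item every point $x$ queried so far is orthogonal to the unused vectors and satisfies $\ip{u_i}{x}\le\beta$.
\end{enumerate}
By Lemma~\ref{lem:chain}(iii), the invariant persists if the unused vectors are replaced by other orthonormal vectors that are orthogonal to the used ones and to the queried points. Since $d\ge2n+2K+1$, we can always make them orthogonal to one further point.

\paragraph{One iteration.}
Suppose $i\le n-1$ and the method chooses $(x_k,N_k)$. First make the unused vectors orthogonal to $x_k$. Then put
\[
t_k=\ip{u_i}{x_k},\qquad a_k=\frac{t_k-\beta}{\sqrt2},\qquad F_0=F,\qquad F_1=F+\Big(\ip{e_i}{\cdot}-\frac{\beta}{\sqrt2}\Big)_+^p .
\]
By (I2), the new wall and its first $p-1$ derivatives vanish at all earlier queries, so both $F_0$ and $F_1$ agree with the earlier answers. Since $x_k\perp u_i'$, the new wall equals $(a_k+\ip{e_i}{\cdot-x_k})_+^p$. Let $y^0$ and $y^1$ be the results of the Taylor step from $x_k$ for $F_0$ and $F_1$, and let $b_{k-1}=\min_{j<k}F(y_j)$. The oracle makes one of two moves.
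\begin{itemize}
\item \emph{Wall.} If $a_k\ge v$ and $F_1(y^1)>b_{k-1}+v^p/4$, replace $F$ by $F_1$, increase $i$ by one and reset $\beta=v$.
\item \emph{No wall.} Otherwise keep $F$ and replace $\beta$ by $\max\{\beta,t_k+v\}$. If now $\beta>w$, increase $i$ by one and reset $\beta=v$. We call this event a \emph{crossing}.
\end{itemize}
It then answers at $x_k$ and $y_k$ according to the resulting $F$.

We check (I2) for the new values of $i$ and $\beta$. If $i$ has increased, the new $u_i$ was unused, so it is orthogonal to $x_k$ and to all earlier queries. Hence (I2) still holds for the earlier queries, and in every case $\ip{u_i}{x_k}\le\beta-v$. By Lemma~\ref{lem:chain}(iii), $F$ is constant along the unused directions near $x_k$. The minimizer in~\eqref{eq:step} has no component along these directions, so $y_k$ is orthogonal to them. Finally, $u_i$ is orthogonal to the directions of all walls of $F$, so \eqref{eq:drift} with $e=u_i$ gives $\ip{u_i}{y_k}\le\beta$.

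Every wall move is a setback. If $V+1$ wall moves occur, the oracle freezes $F$ and the theorem is proved.

\paragraph{Counting the crossings.}
Consider a move without a wall in which $a_k\ge v$. By~\eqref{eq:gain},
\[
F(y_k)=F_0(y^0)\le F_1(y^1)-\frac{a_k^p}2\le b_{k-1}+\frac{v^p}4-\frac{a_k^p}2\le b_{k-1}-\frac{a_k^p}4 .
\]
The best value starts at $F(0)\le v^{p-1}\ell$ and stays nonnegative. Hence $\sum a_k^p\le4v^{p-1}\ell$, where the sum runs over these moves. Any move without a wall raises the frontier by at most $v+\sqrt2\,(a_k)_+$ before a possible reset. By H\"older's inequality, the total rise during at most $K$ iterations is at most
\[
3Kv+\sqrt2\,K^{1-1/p}\big(4v^{p-1}\ell\big)^{1/p}\le3\gamma\ell+3\gamma^{1-1/p}\ell\le6\sqrt\gamma\,\ell<\frac{\ell}{32}.
\]
Each crossing requires a rise of more than $w-v\ge w/2$, so $n/2$ crossings would require more than $nw/4=\ell/32$. There are therefore at most $V+1$ crossings. This count applies to every initial segment of the run. Together with the at most $V+1$ wall moves, it shows inductively that $i\le2V+3=n-1$ at all times, so the construction is well defined.

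\paragraph{The output.}
If there are at most $V$ wall moves, make the unused vectors orthogonal to $\hat x$ at the end of the run. Since $u_n$ is unused, Lemma~\ref{lem:chain}(ii) gives
\[
f(\hat x)-f^\ast\ge\frac{\eta\,c_1v^{p-1}\ell}{4}=\frac{c\,\ell^p}{K^{p-1}}\ge\frac{c}{K^{p-1}(V+1)^{p/2}} .\qedhere
\]
\end{proof}

\section{Methods That Attain the Bound}\label{sec:upper}
The method has a descent stage followed by momentum phases. The descent stage reaches the error $O(1/K^{p-1})$ with no setback. Each phase then reduces the error bound by a constant factor.

\paragraph{The descent stage.}
We use the classical Taylor method on the unit ball, with $N_k=\infty$ and
\[
y_k=x_k\in\arg\min_{\|x\|\le1}\Big\{T_{y_{k-1}}f(x-y_{k-1})+\frac1p\|x-y_{k-1}\|^p\Big\}.
\]
By~\eqref{eq:taylor}, $f(y_k)\le f(x)+\|x-y_{k-1}\|^p$ for every $x$ in the ball. Taking $x=y_{k-1}$ shows that there is no setback. Now take $x=y_{k-1}+\tau(x^\ast-y_{k-1})$ with $\tau=1-(k-1)^p/k^p\le p/k$. Convexity gives
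\[
k^p\big(f(y_k)-f^\ast\big)\le(k-1)^p\big(f(y_{k-1})-f^\ast\big)+(2p)^p,
\]
and by summing we obtain
\begin{equation}\label{eq:descent}
f(y_k)-f^\ast\le(2p)^p/k^{p-1}.
\end{equation}

\paragraph{A momentum phase.}
A phase uses the first two updates of~\eqref{eq:wrj}, and moves $z$ only when the step makes too little progress. The level and the projection below come from level methods~\cite{LNN95}, in the accelerated form due to Lan~\cite{Lan15}. The idea that an unsuccessful Taylor step can still move $z$ appears in~\cite{CHJJS}. What we need from these devices is a separate count of the two kinds of step.

Let $\bar y$ always denote a best point among the $y_j$ so far. A phase takes a bound $\Delta\ge f(\bar y)-f^\ast$ with $\Delta>0$, and a weight $\tau\in(0,1/2]$. It fixes the level $\lambda=f(\bar y)-2\Delta/3$ and sets $z=0$ and $S=0$. While $f(\bar y)>\lambda+\Delta/3$ and $S\le1$, it repeats the following iteration.
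\begin{enumerate}
\item Put $x=\tau z+(1-\tau)\bar y$ and $y=\G_2(x)$.
\item Put $g=\nabla f(y)$ and $\psi=f(y)+\ip{g}{\cdot-y}$. If $g=0$, the whole method stops and outputs the minimizer $y$.
\item If $f(y)\le f(\bar y)-\tau\Delta/6$, the step is \emph{serious}. Otherwise it is \emph{null}: let $z^+$ be the projection of $z$ onto the halfspace $\{\psi\le\lambda\}$, add $\|z^+-z\|^2$ to $S$, and replace $z$ by $z^+$.
\item If $f(y)<f(\bar y)$, replace $\bar y$ by $y$.
\end{enumerate}
In terms of~\eqref{eq:lyap} with Euclidean $h$, serious steps decrease the second term, and null steps decrease the first as long as $\lambda\ge f^\ast$. Only null steps can be setbacks.

\begin{proposition}\label{prop:phase}
A phase makes at most $1+2/\tau$ serious steps and at most $1+576\,(\tau^{p-1}/\Delta)^{2/p}$ null steps. Unless it stops at a minimizer, it ends with $f(\bar y)-f^\ast\le2\Delta/3$.
\end{proposition}
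\begin{proof}
Each serious step lowers $f(\bar y)$ by at least $\tau\Delta/6$, and the phase ends once $f(\bar y)$ has fallen by $\Delta/3$. This gives the first count.

Let $r=\|y-x\|$. The optimality condition for~\eqref{eq:step} and the bound~\eqref{eq:taylor} give $\|g+2r^{p-2}(y-x)\|\le r^{p-1}$. Hence $\|g\|\le3r^{p-1}$, and we obtain a progress condition of the kind used in~\cite{WRJ}:
\[
\ip{g}{x-y}\ge r^p\ge\tfrac19\|g\|^{\frac p{p-1}} .
\]
Since $\psi$ is affine and $\psi\le f$,
\begin{equation}\label{eq:coupling}
f(y)+\ip{g}{x-y}=\tau\psi(z)+(1-\tau)\psi(\bar y)\le\tau\psi(z)+(1-\tau)f(\bar y).
\end{equation}
In a null step we have $f(y)>f(\bar y)-\tau\Delta/6$ and $f(\bar y)>\lambda+\Delta/3$. Thus $\psi(z)-\lambda\ge\Delta/6+\ip{g}{x-y}/\tau$, and in particular
\begin{equation}\label{eq:cut}
\psi(z)-\lambda\ge\frac1{24}\Big(\Delta+\frac1\tau\|g\|^{\frac p{p-1}}\Big).
\end{equation}
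The sum in parentheses is at least the weighted geometric mean $\Delta^{1/p}\tau^{-(p-1)/p}\|g\|$. Therefore
\[
\|z^+-z\|^2=\frac{(\psi(z)-\lambda)^2}{\|g\|^2}\ge\frac1{576}\Big(\frac{\Delta}{\tau^{p-1}}\Big)^{2/p},
\]
which gives the second count.

If the phase ends with $f(\bar y)\le\lambda+\Delta/3$, the error has fallen by at least $\Delta/3$. Suppose it ends with $S>1$. If $f^\ast\le\lambda$ held, then $x^\ast$ would lie in every halfspace, so that $\|z^+-z\|^2\le\|z-x^\ast\|^2-\|z^+-x^\ast\|^2$ and $S\le\|x^\ast\|^2\le1$. Hence $f^\ast>\lambda\ge f(\bar y)-2\Delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bar K\ge1$ be an integer and $\bar V\ge1$ a real number. Run the descent stage for $\bar K$ iterations, and put
\[
\Delta_j=\Big(\frac23\Big)^j\frac{(2p)^p}{\bar K^{p-1}},\qquad
\varepsilon=\frac{\Delta_0}{\bar V^{p/2}},\qquad
\tau_j=\min\Big\{\frac12,\ \frac1{\bar K}\Big(\frac{\Delta_j}{\varepsilon}\Big)^{1/p}\Big\}.
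\]
Run a phase with parameters $(\Delta_j,\tau_j)$ for $j=0,1,\dots$ as long as $\Delta_j>\varepsilon$, and output $\bar y$. By~\eqref{eq:descent} and Proposition~\ref{prop:phase}, each $\Delta_j$ is a valid bound and the final error is at most $\varepsilon$.

There are at most $1+C\log\bar V\le C\bar V$ phases, and the ratios $\varepsilon/\Delta_j<1$ form a geometric sequence. Hence the number of serious steps is at most
\[
\sum_j\Big(5+2\bar K(\varepsilon/\Delta_j)^{1/p}\Big)\le C(\bar K+\bar V).
\]
Since $\tau_j^{p-1}/\Delta_j\le\bar V^{p/2}(\varepsilon/\Delta_j)^{1/p}$, the number of null steps is at most
\[
\sum_j\Big(1+576\,\bar V(\varepsilon/\Delta_j)^{2/p^2}\Big)\le C\bar V .
\]
So there is $C_1\ge1$, depending only on $p$, such that the method makes at most $C_1(\bar K+\bar V)$ iterations and has at most $C_1\bar V$ setbacks.

If $V\ge2C_1$, take $\bar V=V/(2C_1)$ and $\bar K=\lfloor K/(2C_1)\rfloor$. Both budgets are respected because $V\le K$, and $\varepsilon$ has the required order. If $V<2C_1$, run the descent stage alone for $K$ iterations and use~\eqref{eq:descent}.
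\end{proof}

\section{Further Observations}
\paragraph{Arbitrary first-order algorithms.}
The phases above call the oracle at extrapolated points $x$ whose values are not examined for setbacks. For $p=2$ this can be avoided, which gives a statement free of the map $\G_N$.

\begin{proposition}\label{prop:first}
Let $K\ge1$ and $0\le V\le K$. Consider deterministic first-order algorithms on $\F_2(M,R)$ that query the origin and then at most $K$ further points, of which at most $V$ have a larger value than some earlier query. The smallest worst-case error of such an algorithm is $\Theta\big(MR^2/(K(V+1))\big)$, with absolute constants.
\end{proposition}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}(a) with $N_k=\infty$. For the upper bound, let $M=R=1$. The descent stage already has $N_k=\infty$. In a phase, write $\bar g=\nabla f(\bar y)$ and replace step~1 by the single query
\[
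y=\begin{cases}\bar y-\bar g&\text{if }\|\bar g\|^2\ge\tau\Delta,\\ \tau z+(1-\tau)\bar y&\text{otherwise.}\end{cases}
\]
In the first case $f(y)\le f(\bar y)-\tau\Delta/2$, so the step is serious. In the second case we use the inequality $\psi(\bar y)\le f(\bar y)-\frac12\|g-\bar g\|^2$, which holds for convex functions with a $1$-Lipschitz gradient~\cite[Theorem~2.1.5]{Nes04}. Inserting it into~\eqref{eq:coupling} with $x=y$, we find that a null step satisfies
\[
\psi(z)-\lambda\ge\frac\Delta6+\frac{\|g-\bar g\|^2}{4\tau}
\ge\frac\Delta{12}+\frac{\|\bar g\|^2+\|g-\bar g\|^2}{12\tau}
\ge\frac\Delta{12}+\frac{\|g\|^2}{24\tau}.
\]
This implies~\eqref{eq:cut}, and the rest of Section~\ref{sec:upper} is unchanged.
\end{proof}

\paragraph{The size of the setbacks.}
The lower bound does not rely on near-ties. Each wall move in Section~\ref{sec:lower} exceeds the best value of $f$ by more than $\eta v^p/4$. Hence Theorem~\ref{thm:main}(a) remains true if we count only the iterations with
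\[
f(y_k)>\min_{j<k}f(y_j)+\frac{c\,MR^p}{K^p(V+1)^{p/2}} .
\]

\section{Discussion}
We have shown that, for deterministic methods built on regularized Taylor steps, the number of setbacks determines how much acceleration is possible in high dimension. This gives the distance term of the Lyapunov function~\eqref{eq:lyap} a concrete role. It is a budget from which setbacks are paid, and no method can accelerate without incurring them.

Our results leave several questions open. The resisting oracle reacts to the choices of the method, so the lower bound does not cover randomized methods. For $p\ge3$ the lower bound applies when setbacks are counted at every query point, but we have matched it only when they are counted at the ends of the Taylor steps. We have not treated H\"older-continuous derivatives, non-Euclidean norms or strongly convex objectives. The last case is the natural one for restart schemes, and it would be interesting to know the corresponding trade-off for the linear rates that~\cite{WRJ} derive from their second Bregman Lagrangian.

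\appendix
\section{The Hard Functions}
\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
For $1\le i\le n$, define
\[
\chi_i(t)=G\max\Big\{0,\ \max_{1\le l\le i}\,(\ell-4wl-t_l)\Big\}.
\]
These functions are convex, nonnegative and $G$-Lipschitz.

Fix a smooth $\zeta$ supported in $[-1,1]$ with $\int\zeta^2=1$, and put $Z(t)=\prod_{l=1}^n\zeta(t_l)$. Then $\pi=Z^2$ is a smooth probability density supported in $[-1,1]^n$. Since $\int\zeta\zeta'=0$, the partial derivatives of $Z$ are orthogonal in $L^2$. Hence, for every unit vector $s$,
\[
\|\partial_s\pi\|_{L^1}\le2\|Z\|_{L^2}\|\partial_sZ\|_{L^2}=2\|\zeta'\|_{L^2}.
\]
Let $\pi_\rho(t)=\rho^{-n}\pi(t/\rho)$ with $\rho=v/p$. Let $\phi_i$ be the convolution of $\chi_i$ with $p-1$ copies of $\pi_\rho$, and put $\phi=\phi_n$. Then $\phi$ is smooth, convex and nonnegative, and $\phi_i$ depends only on the first $i$ coordinates. Moreover, $\phi_i(t)$ is an average of $\chi_i$ over points within $\ell_\infty$-distance $(p-1)\rho<w$ of $t$.

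To bound a derivative of order $j\le p$, place one directional derivative on $\chi_n$ and each of the others on a different copy of $\pi_\rho$. This gives $\|\nabla^j\phi\|\le G\,(2p\|\zeta'\|_{L^2}/v)^{j-1}$, and (i) follows for a small enough $c_1$.

Within $\ell_\infty$-distance $w$ of $(\ell,\dots,\ell)$ we have $\chi_n=0$. Within distance $w$ of the origin we have $\chi_n\le G\ell$. Within distance $w$ of a point with $t_n=0$ we have $\chi_n\ge G(\ell/2-w)\ge G\ell/4$. This proves (ii).

Finally, let $t_i\le w$ and $t_l=0$ for $l>i$. Within distance $w$ of $t$, the $i$th affine piece is at least $\ell-4wi-2w$, while each later piece is at most $\ell-4wi-3w$. So $\chi_n=\chi_i$ there, and $\phi=\phi_i$ near $t$. This proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:wall}}\label{app:wall}
We prove~\eqref{eq:gain} together with $|\ip{e}{s_0}|\le a$. Since $s_0$ does not depend on $a$, the choice $a=v$ then gives~\eqref{eq:drift}. Replacing each function $F$ by $a^{-p}F(x+a\,\cdot)$ leaves $\Lambda$ unchanged, so we may assume that $x=0$, $a=1$ and $\|\nabla^j\Phi\|\le1$ for $1\le j\le p$. Write
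\[
P_\iota=T_0F_\iota,\qquad \theta=\Lambda^{-1/(p-1)},\qquad D=\|\nabla W(0)\|^{1/(p-1)}.
\]
We take $\theta$ sufficiently small in terms of $p$. The constants below do not depend on $\theta$ or $D$.

\paragraph{The length of the steps.}
The wall directions are orthonormal, so the origin lies at depth at most $D$ in each wall of $W$. With~\eqref{eq:bessel}, this gives $\|\nabla^jW(0)\|\le CD^{p-j}$, and hence $\|\nabla^jF_\iota(0)\|\le C(1+D)^{p-j}$, for $1\le j\le p-1$. The derivatives of order $p-1$ are $C$-Lipschitz. Therefore, for all $s$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\nabla P_\iota(s)\|+\|\nabla F_\iota(s)\|+\|\nabla W(s)\|\le C(1+D+\|s\|)^{p-1},\\
\|\nabla^2P_\iota(s)\|\le C(1+D+\|s\|)^{p-2}.
\end{gathered}
\end{equation}
The minimizers satisfy
\begin{equation}\label{eq:stat}
\Lambda\|s_\iota\|^{p-2}s_\iota+\nabla P_\iota(s_\iota)=0 .
\end{equation}
So $\|s_\iota\|\le C\theta(1+D+\|s_\iota\|)$, and thus $\|s_\iota\|\le C\theta(1+D)$.

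\paragraph{Shallow walls.}
Suppose $D^{p-1}\le4(p+1)$. Then $\|s_\iota\|\le C\theta$ and $|F_\iota(s_\iota)-F_\iota(0)|\le C\theta$. Since $F_1(0)=F_0(0)+1$, both claims follow.

\paragraph{Deep walls.}
Suppose $D^{p-1}>4(p+1)$, so that $D>1$. We have $\|\nabla P_\iota(0)-\nabla W(0)\|\le1+p\le D^{p-1}/4$. By~\eqref{eq:bounds}, also $\|\nabla P_\iota(s_\iota)-\nabla P_\iota(0)\|\le C\theta D^{p-1}$. Hence
\[
\|\nabla P_\iota(s_\iota)-\nabla W(0)\|\le\tfrac12\|\nabla W(0)\| .
\]
By~\eqref{eq:stat}, each $s_\iota$ has norm at least $\theta D/2$ and makes an angle of at most $30^\circ$ with $-\nabla W(0)$. Consequently every point $s$ of the segment $[s_0,s_1]$ satisfies
\begin{equation}\label{eq:segment}
c\,\theta D\le\|s\|\le C\theta D,\qquad c\mu\le\Lambda\|s\|^{p-2}\le C\mu,\qquad\text{where }\mu=D^{p-2}/\theta .
\end{equation}

The polynomial $T_0W$ is constant along $e$. The difference $P_\iota-T_0W$ has degree at most $p-1$, and its derivatives of positive order at the origin are bounded by $C$. On the segment its gradient is therefore at most $CD^{p-2}$, and its Hessian is at most $CD^{p-3}$ (the Hessian vanishes if $p=2$). Taking the inner product of~\eqref{eq:stat} with $e$ gives
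\begin{equation}\label{eq:ecomp}
|\ip{e}{s_\iota}|\le CD^{p-2}/\mu=C\theta ,
\end{equation}
which proves the bound on $\ip{e}{s_0}$.

It remains to compare the two steps. Put $\delta=s_1-s_0$ and
\[
\Omega(s)=P_0(s)+\frac\Lambda p\|s\|^p,\qquad H=\int_0^1\nabla^2\Omega(s_0+t\delta)\,dt .
\]
We have $P_1(s)-P_0(s)=(1+\ip{e}{s})^p-\ip{e}{s}^p$. Subtracting the two equations~\eqref{eq:stat} and using~\eqref{eq:ecomp}, we obtain
\[
H\delta=-\xi e\qquad\text{with }|\xi|\le C .
\]
The Hessian of the regularizer is $\Lambda\|s\|^{p-2}\big(\mathrm{Id}+(p-2)ss^\top/\|s\|^2\big)$. By~\eqref{eq:bounds} and~\eqref{eq:segment}, $H\succeq(c\mu-CD^{p-2})\,\mathrm{Id}\succeq c\mu\,\mathrm{Id}$. Hence
\[
\|\delta\|\le C/\mu=C\theta D^{2-p}.
\]
The component of $\delta$ orthogonal to $e$ obeys a bound that is smaller by a factor $D$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. By~\eqref{eq:segment} and~\eqref{eq:ecomp}, $|\ip{e}{s}|/\|s\|\le C/D$ on the segment. Together with the bound on the Hessian of $P_0-T_0W$, this gives
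\[
\|\Pi He\|\le C\mu/D+CD^{p-3}\le C\mu/D .
\]
Applying $\Pi$ to $H\delta=-\xi e$ yields $\Pi H\Pi\delta=-\ip{e}{\delta}\,\Pi He$. Therefore
\[
\|\Pi\delta\|\le C\|\delta\|/D\le C\theta D^{1-p}.
\]

On the segment, $\nabla W$ is orthogonal to $e$ and has norm at most $CD^{p-1}$. So $|W(s_1)-W(s_0)|\le C\theta$. Also $|\Phi(s_1)-\Phi(s_0)|\le\|\delta\|\le C\theta$. Finally, by~\eqref{eq:ecomp} the new wall has value at least $(1-C\theta)^p$ at $s_1$. Altogether,
\[
F_1(s_1)-F_0(s_0)\ge(1-C\theta)^p-C\theta\ge\tfrac12
\]
for small $\theta$, which is~\eqref{eq:gain}.\qed

\end{document}
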